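\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\tS}{\theta_{\mathrm{SwC}}}
\DeclareMathOperator{\Viol}{Viol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{An elementary proof of the violation bound\\ for convex scenario design with certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Formentin, Dabbene, Tempo, Zaccarian and Savaresi on scenario optimization with certificates. The theorem concerns jointly convex problems that are feasible for every sample size and have a unique optimal design. It bounds the upper tail of the violation probability by a binomial sum in which the dimension of the certificates does not appear. The original proof quotes a theorem of Campi and Garatti, whose difficult part is the treatment of degenerate problems. Here, finitely many constraints are slightly enlarged so that few of them can be active together, and the bound follows from a double count and the law of large numbers. Support constraints and moment problems are not used, and the constraint sets need not be closed or have interior points.
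\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{cenario} optimization replaces an uncertain convex constraint by $N$ randomly drawn instances of it \cite{CC05,CC06}. Its use in control rests on a guarantee that the resulting design seldom violates a new instance. The sharp guarantee is due to Campi and Garatti \cite{CG08}: with $d$ design variables, and under feasibility and uniqueness assumptions, the violation probability exceeds $\epsilon$ with probability at most
\begin{equation}\label{eq:B}
\B(N,\epsilon,d)\doteq\sum_{k=0}^{d-1}\binom{N}{k}\epsilon^k(1-\epsilon)^{N-k}.
\end{equation}

Motivated by anti-windup synthesis, Formentin \textit{et al.} \cite{FDTZS} allow each sampled constraint its own \textit{certificate}, typically a Lyapunov matrix. Their main result \cite[Theorem~1]{FDTZS} is that \eqref{eq:B} remains valid with $d$ counting the design variables only. They eliminate the certificates, observe that the resulting constraints are convex, and invoke \cite{CG08}. Almost all of the work therefore lies in the quoted theorem, and this is the part that we simplify.

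The proof in \cite{CG08} assumes closed constraints and feasible sets with nonempty interior. It first treats problems with exactly $d$ support constraints (those whose removal changes the solution) by solving a moment problem. For a general problem, the solution is replaced by a ``ball-solution'', the constraints are ``heated'' by random translations to remove degeneracy, and the original problem is recovered by a limiting ``cooling'' argument.

Shorter arguments are available for nondegenerate problems, in which the support constraints alone determine the solution, see \cite{Cal10} and \cite[Corollary~4.6]{Cal26a}. That restriction is substantial. Calafiore \cite{Cal26b} has shown that, in the presence of degeneracy, knowing that some $k$ constraints always determine the solution does not yield the bound $\B(N,\epsilon,k)$; see \cite{MS07} for a related obstruction. According to \cite[Section~1.2]{Cal26b}, Zhang and Yang have removed the interior assumption from \cite{CG08}, for problems with a unique optimizer at every sample size. We know their work only through that account, so we make no comparison with their proof, and we claim no priority for that extension.

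The contribution of this paper is a proof of the full theorem, degenerate problems included, in three short steps. First, on a finite pool of constraints, we enlarge each constraint by a small generic radius. At most $d$ of them are then active at any point, because a Lipschitz image of $\real^d$ has no volume in $\real^{d+1}$. Second, we count the subsets of the pool according to their $d$ tightest constraints. Third, we let the pool grow. No theory of support constraints is needed, a triangular linear system takes the place of the moment problem, and the perturbation is never sent to zero.

Several ingredients have earlier sources. Perturbing the constraints is an idea of \cite{CG08}, and selecting the $d$ tightest ones is a variant of the ball-solution. The counting argument is that of Clarkson \cite{Cla93} and G\"artner and Welzl \cite{GW01} for nondegenerate problems; the underlying partitions of the hypercube are studied in \cite{MS07,BG09}. A passage from finite pools to independent samples is also used in \cite{Cal26b}. What we add is Lemma~\ref{lem:part}, which makes that count applicable to degenerate convex problems without increasing~$d$.

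Section~\ref{sec:main} contains the proof. Section~\ref{sec:ex} illustrates the assumptions with two examples, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
\begin{itemize}
\item $d\ge1$ is the number of design variables ($n_\theta$ in \cite{FDTZS});
\item $[M]\doteq\{1,\ldots,M\}$, and a \textit{$k$-set} is a subset of $[M]$ with $k$ elements;
\item $\conv$ is the convex hull and $\dist$ the Euclidean distance;
\item $\binom{n}{k}=0$ for $k>n$.
\end{itemize}

\section{Scenario with certificates}\label{sec:main}

We first prove a deterministic form of the scenario bound, and then derive the probabilistic theorem from it.

\subsection{The scenario approach on a finite pool}

Fix $c\in\real^d$ and integers $d\le N\le M$. We call a family of convex sets $S_1,\ldots,S_M\subseteq\real^d$ a \textit{pool} if the sets have a common point $\theta_0$ and, for each $N$-set $I$, the cost $c^T\theta$ has a unique minimizer $\theta_I$ over $\bigcap_{i\in I}S_i$.

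\begin{lemma}\label{lem:part}
Given a pool, one can assign to each $d$-set $A$ a set $T(A)\subseteq[M]\setminus A$ so that:
\begin{enumerate}[(a)]
\item for each $I\subseteq[M]$ with $|I|\ge d$, exactly one $d$-set $A$ satisfies
\begin{equation}\label{eq:int}
A\subseteq I\subseteq A\cup T(A);
\end{equation}
\item if \eqref{eq:int} holds and $|I|=N$, then $\theta_I\in S_j$ for all $j\in A\cup T(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Enlarging the constraints.}
Let $X$ be the finite set consisting of $\theta_0$ and all the $\theta_I$. Put $K\doteq\conv X$ and $K_j\doteq\conv(X\cap S_j)\subseteq S_j$. These sets are compact and contain $\theta_0$, and $\theta_I\in K_i$ for $i\in I$. We choose radii $\rho_j>0$ so that the continuous convex functions
\[
g_j(\theta)\doteq\dist(\theta,K_j)-\rho_j,\qquad j\in[M],
\]
have two properties:
\begin{enumerate}[(P1)]
\item if $I$ is an $N$-set and some $\theta\in K$ satisfies $c^T\theta\le c^T\theta_I$ and $g_i(\theta)\le0$ for all $i\in I\cup\{j\}$, then $\theta_I\in S_j$;
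\item at each point of $K$, at most $d$ of the $g_j$ vanish.
\end{enumerate}

All small radii give (P1). Indeed, if $\theta_I\notin S_j$, the nonnegative continuous function
\[
\max\Bigl\{c^T(\theta-\theta_I),\ \max_{i\in I\cup\{j\}}\dist(\theta,K_i)\Bigr\}
\]
has no zero in $K$, since a zero would lie in $S_j$ and, by uniqueness, would equal $\theta_I$. Its minimum over $K$ is thus positive. Take $\eta>0$ below these finitely many minima. Then (P1) holds for every $\rho\in(0,\eta)^M$.

Almost all radii give (P2). Indeed, if (P2) fails, then for some $(d+1)$-set $J$ the vector $(\rho_j)_{j\in J}$ lies in the image of $K$ under
\[
\theta\mapsto\bigl(\dist(\theta,K_j)\bigr)_{j\in J}\in\real^{d+1}.
\]
This image has volume zero: as $\delta\to0$, the set $K$ is covered by $O(\delta^{-d})$ balls of radius $\delta$, and each is mapped into a cube of volume $(2\delta)^{d+1}$. Hence some $\rho$ gives both properties, and we fix it.

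\textit{Selecting the $d$ tightest constraints.}
For any $I\subseteq[M]$, call $\theta\in K$ \textit{$I$-feasible} if $g_i(\theta)\le0$ for all $i\in I$. Such points form a compact convex set containing $\theta_0$. Let $y_I$ be the best of them, where points are compared by the lexicographic order of the vectors $(c^T\theta,\theta)\in\real^{d+1}$.

At a point $y$, rank the indices $j\in[M]$ by decreasing $g_j(y)$, breaking ties by index. Define $T(A)$ as the set of indices that, at $y_A$, rank after all members of $A$. Say that $A$ \textit{leads $I$ at $y$} if it consists of the first $d$ members of $I$ in the ranking at $y$. Thus \eqref{eq:int} says that $A$ leads $I$ at $y_A$. Since $y_A$ is $A$-feasible, we also have
\begin{equation}\label{eq:feas}
g_j(y_A)\le0\quad\text{for all }j\in A\cup T(A).
\end{equation}

If $A$ leads $I$ at $y_A$, then $y_A$ is $I$-feasible by \eqref{eq:feas}. As every $I$-feasible point is $A$-feasible, $y_A=y_I$.

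If $A$ leads $I$ at $y_I$, then again $y_A=y_I$. Indeed, (P2) gives $g_j(y_I)<0$ for all $j\in I\setminus A$, so $y_I+\lambda(y_A-y_I)$ is $I$-feasible for small $\lambda>0$. If $y_A\ne y_I$, then $y_A$ is better than $y_I$, and so is this point, a contradiction.

Consequently, \eqref{eq:int} holds if and only if $A$ leads $I$ at $y_I$, which is true of exactly one $A$. This proves (a). In (b), the point $\theta_I$ is $I$-feasible, so $c^Ty_A=c^Ty_I\le c^T\theta_I$. By \eqref{eq:feas}, property (P1) applies with $\theta=y_A$ and gives $\theta_I\in S_j$.
\end{proof}

Let $v(I)$ be the number of indices $j\in[M]$ with $\theta_I\notin S_j$.

\begin{proposition}[Finite scenario bound]\label{prop:count}
Given a pool and an integer $0\le r\le M$, the number of $N$-sets $I$ with $v(I)>r-d$ is at most
\begin{equation}\label{eq:hyp}
\sum_{k=0}^{d-1}\binom{r}{k}\binom{M-r}{N-k}.
\end{equation}
\end{proposition}

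\begin{proof}
Take $T$ from Lemma~\ref{lem:part}, and let $h_t$ be the number of $d$-sets $A$ with $|T(A)|=t$. By (b), an $N$-set $I$ and its associated $A$ satisfy $v(I)\le M-d-|T(A)|$. It therefore suffices to count the $N$-sets whose $A$ has $|T(A)|<M-r$. Their number is
\begin{equation}\label{eq:bad}
\sum_{t<M-r}h_t\binom{t}{N-d}.
\end{equation}
Counting all the $(d+m)$-sets by means of (a) gives
\[
\sum_{t=m}^{M-d}h_t\binom{t}{m}=\binom{M}{d+m},\qquad m=0,\ldots,M-d.
\]
These equations determine $h_{M-d},\ldots,h_0$ one after the other. Hence \eqref{eq:bad} has the same value for \textit{every} assignment $T$ satisfying (a), and we may evaluate it on
\[
T_0(A)\doteq\{j\in[M]:j>\max A\}.
\]
This assignment satisfies (a), with $A$ the set of the $d$ smallest elements of $I$. The condition $|T_0(A)|<M-r$ means $\max A>r$, that is, $I$ has fewer than $d$ elements in $[r]$. The number of such $N$-sets is \eqref{eq:hyp}.
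\end{proof}

\subsection{The violation bound}

We now turn to the setting of \cite{FDTZS}. The design $\theta$ and the certificate $\xi$ range over convex sets $\Theta\subseteq\real^d$ and $\Xi\subseteq\real^{n_\xi}$. The uncertainty $q$ is random, and $f(\theta,\xi,q)$ is jointly convex in $(\theta,\xi)$ for each $q$. Given independent copies $q^{(1)},\ldots,q^{(N)}$ of $q$, the scenario problem with certificates is
\begin{align}
&\min_{\theta\in\Theta,\ \xi_1,\ldots,\xi_N\in\Xi}\ c^T\theta \tag{SwC}\label{eq:swc}\\
&\ \text{s.t. } f(\theta,\xi_i,q^{(i)})\le0,\quad i=1,\ldots,N.\nonumber
\end{align}
The designs that admit a certificate for $q$ form the set
\[
\cS(q)\doteq\{\theta\in\Theta: f(\theta,\xi,q)\le0\text{ for some }\xi\in\Xi\},
\]
and the violation probability of $\theta$ is
\[
\Viol(\theta)\doteq\Pr\{\theta\notin\cS(q)\}.
\]
As usual, the relation $\theta\in\cS(q)$ is taken to be jointly measurable, and the optimal design to be a measurable function of the samples, so that the probabilities below are defined.

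\begin{theorem}[{\cite[Theorem~1]{FDTZS}}]\label{thm:main}
Assume that, with probability one,
\begin{enumerate}[(i)]
\item problem \eqref{eq:swc} is feasible for every number of samples;
\item with $N$ samples, it attains its minimum at a unique design $\tS$.
\end{enumerate}
Then, for every $\epsilon\in(0,1)$,
\[
\Pr\{\Viol(\tS)>\epsilon\}\le\B(N,\epsilon,d).
\]
\end{theorem}

\begin{proof}
For $N<d$ the bound equals one, so let $N\ge d$. Each $\cS(q)$ is convex, being the projection of a convex subset of $\Theta\times\Xi$, and \eqref{eq:swc} minimizes $c^T\theta$ over $\bigcap_{i\le N}\cS(q^{(i)})$.

Extend the samples to an infinite sequence of independent copies of $q$. For each $M\ge N$, the sets $S_j=\cS(q^{(j)})$, $j\in[M]$, almost surely form a pool, by (i) and (ii), and $\theta_{[N]}=\tS$. Write $v_M$ for $v([N])$ in this pool, and let $r=\lfloor\epsilon M\rfloor$. By symmetry, every $v(I)$ has the same distribution as $v_M$. Taking expectations in Proposition~\ref{prop:count} thus gives
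\[
\Pr\{v_M>r-d\}\le\sum_{k=0}^{d-1}\frac{\binom{r}{k}\binom{M-r}{N-k}}{\binom{M}{N}}.
\]
Since $r/M\to\epsilon$, the right-hand side tends to $\B(N,\epsilon,d)$ as $M\to\infty$.

The strong law of large numbers, applied conditionally on the first $N$ samples, gives $v_M/M\to\Viol(\tS)$ almost surely. So, almost surely on the event $\Viol(\tS)>\epsilon$, we have $v_M>r-d$ for all large $M$. By Fatou's lemma,
\begin{align*}
\Pr\{\Viol(\tS)>\epsilon\}&\le\liminf_{M\to\infty}\Pr\{v_M>r-d\}\\
&\le\B(N,\epsilon,d).\qedhere
\end{align*}
\end{proof}

When $f$ does not depend on $\xi$, Theorem~\ref{thm:main} is the inequality of \cite{CG08}. Notice also that the radii and the points $y_I$ serve only to prove a deterministic statement, so their measurability is never at issue.

\begin{remark}[The assumptions]\label{rem:ass}
In \cite{FDTZS}, feasibility and uniqueness are required ``for any multisample extraction''. If this covers all sample sizes, as in \cite{CG08}, it implies (i) and (ii). If it is read for the single size $N$, the conclusion still holds whenever $N\ne d$. The case $N<d$ is trivial. For $N>d$, any $d+1$ of the sampled sets intersect almost surely, and (i) follows from Helly's theorem: finitely many convex sets in $\real^d$ have a common point if every $d+1$ or fewer of them do. For $N=d$ the statement would be false under that reading, as Section~\ref{sec:exfeas} shows.
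\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Constraint sets that are not closed}

Eliminating a certificate can destroy closedness, even for a linear matrix inequality. Let $\theta=(a,b)\in[-1,1]\times[0,1]$, with cost $b$. Let $\Xi=\real$, let $q$ be uniform on $[0,1]$, and let $f$ be minus the smallest eigenvalue of
\[
\begin{bmatrix} b-q & a\\ a&\xi\end{bmatrix}.
\]
Then $\cS(q)=\{(a,b)\in\Theta:b>q\}\cup\{(0,q)\}$. The optimal design $\tS=(0,\max_i q^{(i)})$ is unique, and Theorem~\ref{thm:main} applies.

The reduction in \cite{FDTZS} replaces $\theta\in\cS(q)$ by $\inf_\xi f(\theta,\xi,q)\le0$. Here the infimum is $q-b$, so the reduced problem has a whole segment of minimizers and no longer meets the uniqueness assumption. The polytopes $K_j$ in Lemma~\ref{lem:part} avoid this difficulty, because they are closed subsets of the constraint sets.

\subsection{Feasibility at a single sample size}\label{sec:exfeas}

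Let $d=N=1$, $\Theta=[0,1]$ and $f(\theta,\xi,q)=|\theta-q|$, with $q$ uniform on $[0,1]$. With one sample, the only feasible design is $\tS=q^{(1)}$, so (ii) holds. However, $\Viol(\tS)=1$ always, whereas $\B(1,\epsilon,1)=1-\epsilon$. Assumption (i) therefore cannot be dropped.

\section{Conclusions}\label{sec:concl}

We have proved the violation bound for convex scenario problems with certificates, under feasibility and uniqueness of the design, without appealing to earlier results of scenario theory. A small generic enlargement of the constraints disposes of degeneracy. The relevant count is then the same for all problems, and can be read off from the $d$ smallest elements of a subset of $[M]$. The anti-windup guarantees of \cite{FDTZS} use this theorem only through its statement, so the present proof can be substituted there without other changes.

\end{document}
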